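# The Worst-Case Limits of Per-Sample Losses in Long-tail Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detectors are trained on a sum of per-sample losses and evaluated by mean average precision (mAP). Cho and Krähenbühl connect the two through a chain of bounds that ends in the Effective Class-Margin (ECM) loss. We determine how far this approach can go, for population risks and their probabilistic average precision with tie-free positive scores. First, we characterize all binary losses that bound the detection error. Up to the class prior, a single Poisson loss is the tightest. Second, we ask what mAP a loss guarantees when the model family contains a detector of mAP $a$ and training may monotonically recalibrate each class. For $N$ classes with any frequencies, the Poisson loss guarantees an explicit value $\Gamma(a)$, and no per-sample loss guarantees more than $\Gamma(a)+2/N$. The ECM loss guarantees at most $eN^{-(1-a)}$, whatever its margins and class weights.

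## 1 Introduction

Large-vocabulary benchmarks such as LVIS [10] give every class the same weight at test time, however rare it is. Their metric, mAP, depends on the order of all predictions for a class. Most training losses see one prediction at a time.

Cho and Krähenbühl [6] relate the two objectives. They bound the detection error, one minus average precision, by a function of a ranking error. They then linearize this bound at the cost of an offset, pass to a margin error, and relax it to a shifted cross-entropy. Each step may lose something. This leaves open what the tightest per-sample bound is, and how good a detector a per-sample loss can guarantee.

In this paper, we answer both questions for population risks, assuming that positive scores have no ties. The answer is the loss
$$\ell^*_+(q)=1-q,\qquad \ell^*_-(q)=-q-\log(1-q)\tag{1}$$
for a positive and a negative sample with score $q$. Up to a constant for each label, it is the Poisson negative log-likelihood of the background indicator with mean $1-q$. We call it the **Background Poisson (BP) loss**.

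Normalized by the class prior, the BP loss bounds the detection error with no offset. Every other binary loss with this property is at least as large, up to a monotone change of scores and an additive term no greater than the prior (Theorem 1). We also compute the exact worst-case gap of the bound (Theorem 2).

This gap limits training itself. Suppose the model family contains a detector of mAP $a$, and training optimizes over the family together with a monotone recalibration of each class. Any minimizer of the BP loss then has mAP at least
$$\Gamma(a)\ \ge\ \max\Big\{\tfrac a4,\ 1-\sqrt{2(1-a)}\Big\},$$
where $\Gamma$ is given by an explicit series. For $N$ classes, one family of $N+1$ detectors shows that no per-sample loss can guarantee more than $\Gamma(a)+2/N$ for all its minimizers (Theorem 3). This includes losses that couple the classes or use their frequencies. Among nonnegative binary losses that vanish on negatives of score zero, only losses with the Bayes risk of BP, up to scale and offset, always reach $\Gamma(a)$ (Theorem 4). The guarantee of the ECM loss tends to zero as $N$ grows, for every $a<1$ (Theorem 5).

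## 2 Related works

**Long-tail detection.** Many detectors modify the classification loss to protect rare classes [17, 18] or to discount easy background [13]. Cao et al. [4] derive class-margins from generalization bounds, and Cho and Krähenbühl [6] link these margins to mAP. We adopt the probabilistic average precision of [6] and their idea of bounding it through a variational problem. They fold one threshold per class into training, while we fold in a monotone map.

**Optimizing average precision.** Structured surrogates [19] and the AP loss [5] compare many samples at once, so our lower bound does not apply to them. The closest upper bound is that of Eban et al. [7]. They integrate over precision levels $t$ and weight false positives by $t/(1-t)$, which leads to a saddle-point objective with model-dependent multipliers. Our upper bound uses the same decomposition but needs no multipliers, and we prove its converse. Boyd et al. [2] compute the average precision of a ranking that puts all negatives first. Their formula is our function $1-\varphi$. Jiang [11] uses similar rankings to study the variance of average precision.

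**Proper losses and ranking.** Proper losses are mixtures of cost-sensitive errors [14, 16]. The loss (1) is a known member of the beta family of Buja et al. [3]. Our contribution is its optimality for average precision. Kotłowski et al. [12] and Agarwal [1] bound pairwise ranking regret by the regret of a proper loss relative to the Bayes predictor. We compare to the best detector in an arbitrary family. Rudin and Wang [15] construct examples in which particular surrogates fail on rank statistics. Gopalan et al. [9] characterize when one per-sample loss bounds another through their entropies. Theorem 1 is an analogue for a metric that does not decompose over samples.

## 3 Preliminary

**Detection Metrics.** A sample $x$ has a label $y$, which is either background or one of $N$ classes. Class $c$ has prior $\pi_c\in(0,1)$, with $\sum_c\pi_c\le1$, and negative-to-positive ratio $\alpha_c=(1-\pi_c)/\pi_c$. Its positives follow $D_c$ and its negatives follow $D_{\lnot c}$.

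A *detector* $s$ assigns scores $s_c(x)\in[0,1]$. Throughout, we require that $s_c$ has no atoms under $D_c$. Write
$$r_c(t)=\Pr_{D_c}(s_c>t),\qquad F_c(t)=\alpha_c\Pr_{D_{\lnot c}}(s_c>t)$$
for the recall and the weighted false positive mass. The recall $r_c(s_c(x))$ at a random positive is uniform on $(0,1)$.

**Definition 1 (Probabilistic average precision [6]).**
$$ap_c=E_{x\sim D_c}\left[\frac{r_c(s_c(x))}{r_c(s_c(x))+F_c(s_c(x))}\right],\qquad mAP=\frac1N\sum_c ap_c .$$

**Losses.** All losses are Borel and bounded below. They may take the value $+\infty$, with $0\cdot\infty=0$. A *per-sample loss* is a function $\ell(s(x),y)$ of the score vector and the label. Its risk is $\mathcal L^\ell(s)=E\,\ell(s(x),y)$.

A *binary loss* is a pair $(\ell_+,\ell_-)$ of functions on $[0,1]$, neither identically infinite. Its risk on class $c$, divided by $\pi_c$, is
$$\mathcal L_c^\ell(s)=E_{D_c}\,\ell_+(s_c)+\alpha_c\,E_{D_{\lnot c}}\,\ell_-(s_c).$$
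It induces a per-sample loss with risk $\mathcal L^\ell=\frac1N\sum_c\mathcal L^\ell_c$. Its *Bayes risk* at $\rho$ negatives per positive is
$$\psi_\ell(\rho)=\inf_u\,[\ell_+(u)+\rho\,\ell_-(u)].$$

**Guarantees.** Average precision ignores the scale of the scores, but a loss does not. We therefore let training choose a *recalibration* $T$, which applies a nondecreasing map $[0,1]\to[0,1]$ to each class. Put $\bar{\mathcal L}^\ell(s)=\inf_T\mathcal L^\ell(T\circ s)$, and define $\bar{\mathcal L}^\ell_c$ in the same way. Samples are still ranked by $s$.

**Definition 2 (Guarantee).** Fix the priors. The guarantee $g_\ell(a)$ is the infimum of $mAP(B)$ over all data distributions with these priors and all detectors $A,B$ with
$$mAP(A)\ge a,\qquad \bar{\mathcal L}^\ell(B)\le\bar{\mathcal L}^\ell(A).$$

Equivalently, $g_\ell(a)$ is the worst mAP of a minimizer of $\bar{\mathcal L}^\ell$ over a family that contains a detector of mAP at least $a$.

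**Blocks.** To specify an example, it suffices to give the laws of each $s_c$ under $D_c$ and $D_{\lnot c}$. All such laws are realized on the single distribution $x=(y,\xi)$, with $\xi$ uniform and independent of $y$, by applying quantile functions to $\xi$.

For $0\le\sigma\le\alpha_c$, a *$\sigma$-block* spreads the positives uniformly over an open subinterval of $(0,1)$. It puts a fraction $\sigma/\alpha_c$ of the negatives at the upper endpoint and the rest at $0$. Its detection error is
$$1-ap_c=\int_0^1\frac{\sigma}{\beta+\sigma}\,d\beta=\sigma\log\Big(1+\frac1\sigma\Big)=:\varphi(\sigma).$$
The integral shows that $\varphi$ is increasing and concave, with $\varphi(0)=0$ and
$$\frac1{2(1+\sigma)}\le1-\varphi(\sigma)\le\frac1{1+\sigma}.\tag{2}$$
If $\ell_-(0)=0$, recalibrations that fix $0$ and are constant on $(0,1]$ give
$$\bar{\mathcal L}_c^\ell(\sigma\text{-block})\le\psi_\ell(\sigma).\tag{3}$$

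## 4 Optimal Per-Sample Losses

Blocks suggest that a loss which bounds the detection error needs a Bayes risk of at least $\varphi$. The BP loss meets this requirement with equality. Differentiating in $q$ gives
$$\min_q\,[\ell_+^*(q)+\rho\,\ell^*_-(q)]=\varphi(\rho),\quad\text{attained at } q=\frac1{1+\rho}.\tag{4}$$
Write $\mathcal L^*$ for the BP risk, and call $cp_c=1-\bar{\mathcal L}^*_c$ the *certified precision*. Our results rest on the two inequalities
$$\Gamma(ap_c)\le cp_c\le ap_c .$$
Section 4.1 proves the right one and Section 4.2 the left one. Section 4.3 combines them into a guarantee and proves the matching lower bound.

### 4.1 Detection Error Bound

For a known ratio $\alpha$, the positive part of the loss can be lowered slightly, to
$$\ell^\alpha_+(q)=\int_q^1\min\Big\{1,\frac{\alpha t}{1-t}\Big\}\,dt .$$
The integrand equals $1$ for $t\ge1/(1+\alpha)$. Hence $0\le\ell^*_+-\ell^{\alpha_c}_+\le\pi_c$.

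**Theorem 1 (All binary bounds).** *Fix $\alpha>0$ and a binary loss $\ell$. The following are equivalent.*

*(a) $1-ap_c\le\mathcal L_c^\ell$ for every data distribution with $\alpha_c=\alpha$ and every detector.*

*(b) There are $b\in\mathbb R$ and a nondecreasing $T:[0,1]\to[0,1]$ such that*
$$\ell_-(u)\ge\ell_-^*(T(u))+b\quad\text{for all }u,$$
$$\ell_+(u)\ge\ell_+^\alpha(T(u))-\alpha b\quad\text{for all but countably many }u.$$

The constant $b$ cancels in the risk, and a countable set carries no positives. We prove that (b) implies (a) here. Appendix A proves the converse.

*Proof of (b)⇒(a).* Fix a precision level $t\in(0,1)$, and let $o=t/(1-t)$ and $\kappa=\min\{1,o\alpha\}$. The set $U=\{u:T(u)>t\}$ is an upper interval. Put
$$r=\Pr_{D_c}(s_c\in U),\qquad F=\alpha\Pr_{D_{\lnot c}}(s_c\in U).$$
A positive with score $u$ and recall $\beta=r_c(u)>0$ has precision below $t$ exactly when $\beta<oF_c(u)$. If $u\in U$, this implies $\beta<oF$. If $u\notin U$, it implies $r\le\beta\le\kappa$. Since $\beta$ is uniform,
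$$\Pr_{D_c}(\text{precision}<t)\le oF+(\kappa-r)_+\le oF+\kappa(1-r).$$
Now integrate over $t$. The left side gives $1-ap_c$. Since $\ell_-^*(q)=\int_0^q\frac t{1-t}dt$, the right side gives
$$\alpha E_{D_{\lnot c}}\ell^*_-(T(s_c))+E_{D_c}\ell_+^\alpha(T(s_c))\le\mathcal L_c^\ell.\qquad\square$$

Applying the theorem to $\ell^*\circ T$ gives $cp_c\le ap_c$. Conversely, every loss satisfying (a) obeys
$$1-\mathcal L_c^\ell(s)\le cp_c(s)+\pi_c\quad\text{for every detector }s.\tag{5}$$
The recalibrated BP bound is thus the tightest one on each individual detector, up to the prior.

Cross-entropy dominates (1), so it also bounds the detection error once divided by $\pi_c$. No constant multiple of the margin error of [6] does. A $\sigma$-block placed above the margin has margin error $O(\sigma)$, while $\varphi(\sigma)/\sigma\to\infty$ as $\sigma\to0$. A linear bound in the margin error therefore needs an offset.

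**Duplicates and missed objects.** The argument also applies to the usual non-interpolated AP at one overlap threshold. Consider $n$ objects of a class and finitely many boxes with distinct scores $u_i$. Assume that each box passes the threshold for at most one object. The highest-scoring box on an object is a true positive, and all other boxes are false positives.

**Proposition 1.** *In this setting, let $M$ be any set of boxes assigned one-to-one to objects for which they pass the threshold. Then*
$$n(1-\mathrm{AP})\le n-|M|+\sum_{i\in M}\ell_+^*(u_i)+\sum_{i\notin M}\ell^*_-(u_i).$$

*Proof.* Let $M_t$ and $F_t$ count the assigned and unassigned boxes with score above $t$. These boxes include at least $M_t$ true positives, and hence at most $F_t$ false positives. For $j\le M_t$, the $j$-th true positive has precision below $t$ only if $j<\frac t{1-t}F_t$. Give missed objects precision zero. Then at most $n-M_t+\frac t{1-t}F_t$ objects have precision below $t$. Integrate over $t$. $\square$

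### 4.2 Gap of the Bound

For $\lambda>0$, define
$$d_1=\frac1{1+\lambda},\qquad d_n=\frac{n\lambda}{2(1+n\lambda)}\sum_{i=1}^{n-1}d_id_{n-i}\quad(n\ge2),$$
and put
$$\theta_\lambda=1-\sum_{n\ge1}d_n,\qquad \Gamma(a)=\sup_{\lambda>0}\lambda(a-\theta_\lambda).\tag{6}$$
Appendix B shows that $\theta_\lambda\in[0,1)$. By definition, $\Gamma$ is convex and nondecreasing.

**Theorem 2 (Exact gap).** *Every detector satisfies $\Gamma(ap_c)\le cp_c\le ap_c$. For every $a\in(0,1)$ and all sufficiently large $\alpha_c$, each inequality is attained by a detector with $ap_c=a$.*

The proof, in Appendix C, reduces the claim to a variational problem. A *profile* is a nondecreasing function $\rho:(0,1)\to[0,\infty)$. It gives the number of negatives per positive at recall $\beta$. With $G(\beta)=\int_0^\beta\rho$, set
$$\mathcal A(\rho)=\int_0^1\frac\beta{\beta+G(\beta)}\,d\beta,\qquad\mathcal C(\rho)=\int_0^1\big(1-\varphi(\rho(\beta))\big)\,d\beta .$$

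A profile with $\int_0^1\rho\le\alpha_c$ defines a detector $s^\rho$ for class $c$. Its positive scores are uniform on $(0,1)$. Its negative scores have density $\rho(1-u)/\alpha_c$, with the remaining mass at $0$. For every nonnegative binary loss, minimizing separately at each score gives
$$ap_c(s^\rho)=\mathcal A(\rho),\qquad\bar{\mathcal L}_c^\ell(s^\rho)\ge\int_0^1\psi_\ell(\rho(\beta))\,d\beta.\tag{7}$$

**Lemma 1 (Extremal profiles).**

1. *Every profile satisfies $\mathcal C(\rho)\ge\Gamma(\mathcal A(\rho))$.*
2. *For each $a\in(0,1)$, there is an integrable increasing bijection $\rho:(0,1)\to(0,\infty)$ with $\mathcal A(\rho)=a$ and $\mathcal C(\rho)=\Gamma(a)$.*
3. *$\Gamma(a)\ge\max\{a/4,\,1-\sqrt{2(1-a)}\}$. Moreover, $\Gamma(a)\sim a/4$ as $a\to0$, and $1-\Gamma(a)\sim\sqrt{2(1-a)}$ as $a\to1$.*

The variational problem is not convex, so a stationarity condition would not establish global optimality. Appendix B constructs an explicit potential that does.

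### 4.3 Optimal Guarantee

A loose bound could in principle still select a good detector. The next theorem shows that, with many classes, every per-sample loss can lose almost the full gap of Theorem 2.

**Theorem 3 (Limit of per-sample losses).** *Fix $a\in(0,1)$ and any priors on $N$ classes. The BP loss satisfies*
$$g_{\ell^*}(a)\ge\Gamma(a),$$
*and every per-sample loss $\ell$ satisfies*
$$g_\ell(a)\le\Gamma(a)+\frac2N .$$

*Proof.* Suppose $mAP(A)\ge a$ and $\bar{\mathcal L}^*(B)\le\bar{\mathcal L}^*(A)$. Theorem 2 and Jensen's inequality give
$$mAP(B)\ge1-\bar{\mathcal L}^*(B)\ge1-\bar{\mathcal L}^*(A)\ge\frac1N\sum_c\Gamma(ap_c(A))\ge\Gamma(a).$$

For the second claim, we build a good detector that is a mixture of $N$ bad ones. Take $\rho$ from Lemma 1(2), with integral $G$. Set $\sigma_0=0$ and
$$\sigma_j=N\Big(G\big(\tfrac jN\big)-G\big(\tfrac{j-1}N\big)\Big),\qquad j=1,\dots,N-1.$$
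Let *pattern $j$* for class $c$ be the $\min\{\sigma_j,\alpha_c\}$-block on the interval $\big(1-\frac{j+1}N,\,1-\frac jN\big)$. Number the classes modulo $N$, and let detector $B^i$ use pattern $c+i \bmod N$ for class $c$.

Each $B^i$ uses each pattern once. By (2), $1-\varphi(\alpha_c)\le\pi_c$. Since $1-\varphi$ is convex and nonnegative,
$$mAP(B^i)\le\frac1N\sum_{j=0}^{N-1}\big(1-\varphi(\sigma_j)\big)+\frac1N\sum_c\pi_c\le\frac1N+\mathcal C(\rho)+\frac1N=\Gamma(a)+\frac2N .$$

Append to the input an independent coordinate $k$, uniform on $\{0,\dots,N-1\}$, which the $B^i$ ignore. Define $A(x,k)=B^k(x)$. In each class, the positive scores of $A$ are uniform on $(0,1)$. A positive with recall $\beta\in(\frac jN,\frac{j+1}N)$ is outranked only by negatives from patterns $0,\dots,j$. Their weighted mass is at most
$$\frac1N\sum_{i\le j}\sigma_i=G(j/N)\le G(\beta).$$
Hence $ap_c(A)\ge\mathcal A(\rho)=a$ for every class.

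Finally, every per-sample loss and every recalibration satisfy
$$\mathcal L^\ell(T\circ A)=\frac1N\sum_i\mathcal L^\ell(T\circ B^i)\ge\min_i\bar{\mathcal L}^\ell(B^i).$$
So some $B^i$ has $\bar{\mathcal L}^\ell(B^i)\le\bar{\mathcal L}^\ell(A)$. $\square$

The distribution and the $N+1$ detectors do not depend on the loss. Taking $T$ to be the identity gives the same lower bound without recalibration. On the positive side, an optimization error $\varepsilon$ in $\bar{\mathcal L}^*$ lowers the guarantee by at most $\varepsilon$.

The optimal guarantee also identifies the loss, even if it is required at only one value of $a$.

**Theorem 4 (Uniqueness).** *Let $\ell$ be a nonnegative binary loss with $\ell_-(0)=0$ and finite Bayes risk. Suppose that, for some $a\in(0,1)$, we have $g_\ell(a)\ge\Gamma(a)$ for all $N$ and all equal priors. Then*
$$\psi_\ell=b_0+b_1\varphi\quad\text{on }(0,\infty)$$
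*for constants $b_0$ and $b_1>0$.*

Appendix D gives the proof. If a score $u$ attains $\psi_\ell(\rho)$ for some $\rho>0$, then the line $\rho'\mapsto\ell_+(u)+\rho'\ell_-(u)$ is tangent to $b_0+b_1\varphi$ at $\rho$. By (4), $\ell_+(u)=b_0+b_1\ell_+^*(q)$ and $\ell_-(u)=b_1\ell_-^*(q)$ with $q=1/(1+\rho)$. On all such scores, $\ell$ is a rescaled and reparametrized BP loss.

## 5 Comparison with the ECM Loss

The ECM loss [6] applies binary cross-entropy, with a class weight $m_c$, to the shifted score
$$\hat s_c=\frac{w_c^+s_c}{w_c^+s_c+w_c^-(1-s_c)},$$
where $w_c^\pm$ are the inverse class-margins. Its population risk is $\sum_c m_c\pi_c\,\mathcal L_c^{\mathrm{CE}}(\hat s)$.

**Theorem 5 (Guarantee of ECM).** *For all priors, all $m_c,w_c^\pm>0$ and all $a\in(0,1)$,*
$$g_{\mathrm{ECM}}(a)\le\frac eN\sum_c\pi_c^{1-a}\le e\,N^{-(1-a)}.$$

*Proof.* The shift is an increasing bijection of $[0,1]$, so recalibration absorbs it. It suffices to compare $\bar{\mathcal L}_c^{\mathrm{CE}}$ class by class. The Bayes risk of cross-entropy is
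$$\psi_{\mathrm{CE}}(\rho)=\log(1+\rho)+\varphi(\rho).$$

Let $A$ score a fraction $a$ of the positives uniformly on $(\frac12,1)$. Let it score the other positives and all negatives uniformly on $(0,\frac12)$. Then $ap_c(A)\ge a$. The lower interval alone gives
$$\bar{\mathcal L}_c^{\mathrm{CE}}(A)\ge(1-a)\,\psi_{\mathrm{CE}}\Big(\frac{\alpha_c}{1-a}\Big)\ge(1-a)\log\frac1{\pi_c}.$$

Let $B$ use a $\sigma_c$-block with $\sigma_c=\max\{0,\,e^{-1}\pi_c^{-(1-a)}-1\}\le\alpha_c$. By (3), and since $\varphi<1$ and $\psi_{\mathrm{CE}}(0)=0$,
$$\bar{\mathcal L}_c^{\mathrm{CE}}(B)\le\psi_{\mathrm{CE}}(\sigma_c)<(1-a)\log\frac1{\pi_c}.$$
ECM thus strictly prefers $B$. By (2), $ap_c(B)\le1/(1+\sigma_c)\le e\pi_c^{1-a}$. The last inequality of the theorem follows from concavity and $\sum_c\pi_c\le1$. $\square$

Table 1 evaluates these bounds for a vocabulary of the size of LVIS. The BP entry uses $\lambda=\frac12$ in (6), where $d_1,\dots,d_4=\frac23,\frac19,\frac2{45},\frac{29}{1215}$.

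**Table 1.** Worst-case mAP for $N=1203$ when the family contains a detector of mAP $0.5$.

| Loss | Priors | Guarantee |
|---|---|---|
| ECM, any margins and class weights | any | $<0.08$ |
| ECM, any margins and class weights | all $\pi_c\le10^{-5}$ | $<0.009$ |
| BP | any | $\ge\Gamma(0.5)>0.17$ |
| Any per-sample loss | any | $<\Gamma(0.5)+0.002$ |

These are worst-case statements about population risks. They do not conflict with the empirical gains in [6], since margins can also affect optimization and generalization. We have not trained detectors with the BP loss.

## 6 Conclusion

At the population level, the Background Poisson loss is the tightest binary bound on probabilistic detection error, up to the class prior. With monotone recalibration, its worst-case mAP is within $2/N$ of the best that any per-sample loss can guarantee. Improving on it by more requires assumptions on the data or the model family, or an objective that is not a fixed average over single samples.

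## A Necessity in Theorem 1

Assume (a), and let $b=\inf\ell_-$. Replacing $(\ell_+,\ell_-)$ by $(\ell_++\alpha b,\ \ell_--b)$ leaves the risk unchanged, so we may assume $b=0$. Define
$$m(u)=\inf_{u'\ge u}\ell_-(u'),\qquad T=(\ell_-^*)^{-1}\circ m .$$
Here $\ell_-^*:[0,1]\to[0,\infty]$ is an increasing bijection. Thus $T$ is nondecreasing and $\ell_-\ge\ell_-^*\circ T$.

For rational $t\in(0,1)$ and rational $\rho\in[0,\alpha]$, consider the Borel set
$$E_{t,\rho}=\{u<t:\ \ell_+(u)+\rho\,m(t)<\varphi(\rho)\}.$$
Suppose it is uncountable. It then contains a Cantor set, and so carries an atomless probability measure. Use this measure for the positive scores. Put a fraction $\rho/\alpha$ of the negatives at a score $u'\ge t$ with $\ell_-(u')$ close to $m(t)$. Put the others at a score where $\ell_-$ is close to $0$.

For sufficiently close choices, $\mathcal L_c^\ell<\varphi(\rho)$. But weighted negative mass at least $\rho$ outranks every positive, so $1-ap_c\ge\varphi(\rho)$. This contradicts (a). Hence every $E_{t,\rho}$ is countable.

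Let $u<1$ be a continuity point of $T$ outside all these sets. This excludes only countably many points. Put $q=T(u)$. Letting $t\downarrow u$ gives
$$\ell_+(u)\ge\varphi(\rho)-\rho\,\ell_-^*(q)\tag{8}$$
for all rational $\rho\in[0,\alpha]$. If $q=1$, take $\rho=0$ to get $\ell_+(u)\ge0=\ell_+^\alpha(1)$. If $q<1$, then (8) extends to all real $\rho\in[0,\alpha]$ by continuity, and there are two cases.

- If $q\ge1/(1+\alpha)$, take $\rho=(1-q)/q$. By (4), the right side of (8) is $1-q=\ell_+^\alpha(q)$.
- If $q<1/(1+\alpha)$, take $\rho=\alpha$. The functions $\varphi(\alpha)-\alpha\ell_-^*(q)$ and $\ell_+^\alpha(q)$ agree at $q=1/(1+\alpha)$ and have the same derivative below it, so they are equal.

This proves (b). $\square$

## B Extremal Profiles

In this section, we prove Lemma 1. We first turn the series into a differential equation. We then prove a family of linear bounds by a verification argument, as in optimal control. Finally, we show that these bounds are tight at every level $a$. We write $\theta=\theta_\lambda$.

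**Lemma 2.** *For $\lambda>0$, the series $P(z)=1-\sum_n d_nz^n$ converges on $[0,1]$. It is concave and decreases strictly from $1$ to $\theta\ge0$. On $(0,1)$ it satisfies*
$$\lambda zPP'=1-z-P,\qquad 0<-P'\le\frac1{\lambda z}.\tag{9}$$

*Proof.* For $D=\sum_nd_nz^n$, the recursion is the formal identity
$$D+\lambda zD'=z+\lambda zDD'.$$
All $d_n$ are positive. A partial sum $D_k$ satisfies this identity up to degree $k$, and the remaining terms on the right are nonnegative. So for $z\in(0,1)$,
$$\lambda z(1-D_k)D_k'\le z-D_k .$$
If $D_k(z)=1$ for some $z<1$, this would give $0\le z-1$. Hence $D_k<1$ on $[0,1)$, and the same inequality gives $D_k\le z$.

The series therefore converges on $[0,1]$ with $P\ge1-z$, and the formal identity holds on $(0,1)$. It is the equation in (9), which also gives the upper bound on $-P'$. Concavity and strict monotonicity follow from $d_n>0$. $\square$

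**Lemma 3.** *Every profile satisfies $\mathcal C(\rho)\ge\lambda(\mathcal A(\rho)-\theta)$. If $\theta>0$, equality holds for an integrable increasing bijection $\rho_\lambda:(0,1)\to(0,\infty)$.*

*Proof.* **The potential.** Define $v$ on $(0,1)$ by $v(p)=0$ for $p\le\theta$, and
$$v(p)=1-z+(1-p)\log z-\lambda p(p-\theta)\quad\text{for }p=P(z),\ 0<z<1 .$$
By (9), $(1-P)/z-1=\lambda PP'$. Differentiating in $z$ therefore gives
$$v'(p)=-\log z-\lambda(p-\theta),\qquad v(p)-pv'(p)=1-z+\log z\le0.\tag{10}$$
Both $v$ and $v'$ tend to $0$ as $p\downarrow\theta$. So $v$ is continuously differentiable, and $v(p)/p\to0$ as $p\downarrow\theta$, also when $\theta=0$. By (10), $v(p)/p$ is nondecreasing, so $v\ge0$. Since $0\le1-P(z)\le z$, the function $v$ is bounded.

**The inequality.** Replacing $\rho$ by $\rho+\varepsilon$ and using bounded convergence, we may assume $\rho\ge\varepsilon>0$. Put
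$$p(\beta)=\frac{\beta}{\beta+G(\beta)}\in(0,1),\qquad W(\beta)=(\beta+G(\beta))\,v(p(\beta)).$$
Then $W$ is nonnegative and locally Lipschitz on $(0,1)$, with $W(0+)=0$. Almost everywhere,
$$W'=v'(p)+(1+\rho)\big(v(p)-pv'(p)\big).\tag{11}$$
Where $p=P(z)>\theta$, equations (10) and (4) give
$$W'+\lambda(p-\theta)=1-\ell_+^*(1-z)-\rho\,\ell_-^*(1-z)\le1-\varphi(\rho),\tag{12}$$
with equality if $\rho=z/(1-z)$. Where $p\le\theta$, we have $W'=0$, so again $W'+\lambda(p-\theta)\le1-\varphi(\rho)$. Integrating and using $W\ge0$ proves the inequality.

**Equality.** Suppose $\theta>0$, and define
$$X(z)=\frac1\theta\exp\Big(-\int_z^1\frac{d\zeta}{\lambda\zeta P(\zeta)}\Big)\le\frac{z^{1/\lambda}}\theta,\qquad\beta(z)=X(z)P(z).$$
Then $X'=X/(\lambda zP)$, and (9) gives $\beta'=(1-z)X'$. So $\beta$ increases from $0$ to $1$.

Set $\rho_\lambda(\beta(z))=z/(1-z)$. Its integral is $G=X-\beta$, with total mass $1/\theta-1$. Its precision at $\beta(z)$ is $\beta/X=P(z)$. Thus (12) is an equality throughout, and $W$ vanishes at both ends. $\square$

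**Lemma 4.** *We have $\theta_{1/4}=0$, and $\theta_\lambda>0$ for $\lambda>1/4$. The function $a_\lambda=\mathcal A(\rho_\lambda)$ is continuous on $(1/4,\infty)$. It tends to $0$ at the left end and to $1$ at the right end.*

*Proof.* By Lemma 3,
$$\lambda\theta_\lambda=\sup_\rho\,[\lambda\mathcal A(\rho)-\mathcal C(\rho)].\tag{13}$$
When $\theta_\lambda=0$, the supremum is approached by constant profiles tending to infinity. It follows that $\lambda\theta_\lambda$ is $1$-Lipschitz in $\lambda$. The zero profile gives $\theta_\lambda\ge1-1/\lambda$.

The case $\lambda=1/4$ is a form of Hardy's inequality. Use the potential $v(p)=p^2/8$ in (11). By (2),
$$W'+\frac p4=\frac p2-\frac{(1+\rho)p^2}8\le\frac1{2(1+\rho)}\le1-\varphi(\rho).$$
Integrating gives $\mathcal C\ge\mathcal A/4$, so $\theta_{1/4}=0$ by (13).

Conversely, suppose $\theta_\lambda=0$. By Lemma 2, the limit $k=-P'(1-)$ exists in $(0,1/\lambda]$, and $P(z)/(1-z)\to k$. Dividing the equation in (9) by $P$ and letting $z\to1$ gives $\lambda=(k-1)/k^2\le1/4$.

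For $\lambda>1/4$, we have
$$a_\lambda=\int_0^1P\beta'\,dz=\int_0^1\frac{(1-z)X(z)}{\lambda z}\,dz .$$
The coefficients $d_n$ lie in $[0,1]$ and are continuous in $\lambda$. So $P(z)$ is continuous in $\lambda$ for each $z<1$. Since $P\ge\theta_\lambda>0$ and $\theta_\lambda$ is continuous, the same holds for $X(z)$. The bound $X\le z^{1/\lambda}/\theta_\lambda$ and dominated convergence show that $a_\lambda$ is continuous. Also $a_\lambda\ge\theta_\lambda\to1$ as $\lambda\to\infty$.

Finally, let $\lambda\downarrow1/4$, so that $\theta_\lambda\to0$. For $z\in[\frac12,1)$, (9) gives $P(z)\le\theta_\lambda+8(1-z)$. Since $\beta'/\beta=(1-z)/(\lambda zP^2)$,
$$-\log\beta(z)\ge\frac1\lambda\int_z^1\frac{1-\zeta}{(\theta_\lambda+8(1-\zeta))^2}\,d\zeta\longrightarrow\infty .$$
Now $a_\lambda\le\beta(z)+P(z)$ gives $\limsup a_\lambda\le8(1-z)$. Let $z\to1$. $\square$

*Proof of Lemma 1.* Part 1 is Lemma 3.

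For part 2, Lemma 4 gives a $\lambda>1/4$ with $a_\lambda=a$. Then
$$\Gamma(a)\le\mathcal C(\rho_\lambda)=\lambda(a-\theta_\lambda)\le\Gamma(a).$$

For part 3, $\theta_{1/4}=0$ gives $\Gamma(a)\ge a/4$ and $\Gamma(0)=0$. The ratio $\Gamma(a)/a$ is nondecreasing by convexity, and $\Gamma(a_\lambda)/a_\lambda\le\lambda$. Letting $\lambda\downarrow1/4$ shows $\Gamma(a)\sim a/4$.

For the other end, put $H(\lambda)=1-\lambda+\lambda\theta_\lambda=1-\lambda\sum_nd_n$, so that
$$1-\Gamma(1-\varepsilon)=\inf_{\lambda>0}\,[\lambda\varepsilon+H(\lambda)].$$
The first three terms of the series give
$$H(\lambda)\le1-\lambda(d_1+d_2+d_3)=\frac1{2\lambda}-\frac{3\lambda^4+2\lambda^3+10\lambda^2+6\lambda+1}{2\lambda(\lambda+1)^3(2\lambda+1)(3\lambda+1)}\le\frac1{2\lambda}.$$
Hence $1-\Gamma(1-\varepsilon)\le\sqrt{2\varepsilon}$.

The factor in the recursion for $d_n$ is at most $\frac12$. Summing over $n$ gives $1-\theta\le\frac1{1+\lambda}+\frac12(1-\theta)^2$. For $\lambda>1$, it follows that
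$$\theta\ge\sqrt{\frac{\lambda-1}{\lambda+1}}\ge\Big(1-\frac1\lambda\Big)\Big(1+\frac1{2\lambda^2}\Big),\qquad H(\lambda)\ge\frac{1-1/\lambda}{2\lambda}>0.$$
By (13), $H$ is nonincreasing. So for every $\Lambda>1$,
$$1-\Gamma(1-\varepsilon)\ge\min\Big\{H(\Lambda),\ \sqrt{2\varepsilon(1-1/\Lambda)}\Big\}.$$
Divide by $\sqrt{2\varepsilon}$, let $\varepsilon\to0$, and then let $\Lambda\to\infty$. $\square$

## C From Detectors to Profiles

In this section, we prove Theorem 2. We recalibrate by isotonic regression, which corresponds to taking the convex hull of the ROC curve [8].

Fix $k\ge2$. Choose thresholds $t_1>\dots>t_{k-1}$ with $r_c(t_i)=i/k$. They divide the scores into $k$ bins, numbered from the top: $(t_1,1],\ (t_2,t_1],\ \dots,\ [0,t_{k-1}]$. Put $G_0=0$, $G_i=F_c(t_i)$ and $G_k=\alpha_c$.

Let $G$ be the greatest convex minorant of the points $(i/k,G_i)$. It is piecewise linear and nonnegative, with $G(0)=0$. Its right derivative $\rho$ is therefore a profile. Let $\rho_i$ be its value on $(\frac{i-1}k,\frac ik)$, and set $T=1/(1+\rho_i)$ on bin $i$. This map is nondecreasing.

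At both ends of each maximal linear piece, $G$ passes through the data points. In the corresponding union of bins, the weighted negative mass thus equals the slope times the positive mass. By (4),
$$cp_c\ge1-\mathcal L_c^*(T\circ s)=\mathcal C(\rho).$$

A positive with recall $\beta\in(\frac ik,\frac{i+1}k)$, where $i\ge1$, is outranked by weighted negative mass at least $G_i\ge G(\beta-\frac1k)$. Hence
$$ap_c\le\frac1k+\int_0^{1-1/k}\frac{\beta+1/k}{\beta+1/k+G(\beta)}\,d\beta\le\mathcal A(\rho)+\frac{1+\log(k+1)}k .$$
Apply Lemma 3 and let $k\to\infty$. This gives $cp_c\ge\lambda(ap_c-\theta_\lambda)$ for every $\lambda$, so $cp_c\ge\Gamma(ap_c)$. Section 4.1 showed $cp_c\le ap_c$.

For equality on the left, take the profile of Lemma 1(2) and any $\alpha_c\ge\int_0^1\rho$. By (7) and (4), the detector $s^\rho$ has $ap_c=a$ and $cp_c\le\Gamma(a)$. For equality on the right, take a $\sigma$-block with $\varphi(\sigma)=1-a$ and apply (3). $\square$

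## D Uniqueness

In this section, we prove Theorem 4. Write $\psi=\psi_\ell$. It is nonnegative, nondecreasing and concave. It is therefore continuous on $(0,\infty)$ and grows at most linearly.

Take $\rho$ from Lemma 1(2), and let $\nu$ be the law of $\rho(\beta)$ for uniform $\beta$. This measure has finite mean and full support in $(0,\infty)$, and $\int(1-\varphi)\,d\nu=\Gamma(a)$.

Suppose $\psi$ does not have the stated form. We claim that there are $N$ and $\sigma_1,\dots,\sigma_N>0$ with
$$\frac1N\sum_c\psi(\sigma_c)\le\int\psi\,d\nu,\qquad\frac1N\sum_c\big(1-\varphi(\sigma_c)\big)<\Gamma(a).\tag{14}$$

If $1,\varphi,\psi$ are linearly dependent, then $\psi=b_0+b_1\varphi$, and monotonicity gives $b_1\ge0$. By assumption, $b_1=0$. Since $\Gamma(a)>0$, any sufficiently large $\sigma_c$ satisfy (14).

If they are independent, consider the linear map
$$h\mapsto\Big(\int h\,d\nu,\ \int h\varphi\,d\nu,\ \int h\psi\,d\nu\Big)$$
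on bounded measurable functions. It is onto $\mathbb R^3$. Otherwise, a nontrivial combination of $1,\varphi,\psi$ would vanish $\nu$-almost everywhere, and hence everywhere by continuity.

Choose $h$ with image $(0,1,-1)$. For small $\varepsilon>0$, the measure $(1+\varepsilon h)\nu$ is a probability measure. Compared to $\nu$, it gives $\varphi$ a strictly larger mean and $\psi$ a strictly smaller mean. By the law of large numbers, some finite sample from it satisfies (14). This proves the claim.

Give the $N$ classes equal priors, with a ratio $\alpha$ of at least $\max\{N-1,\ \int_0^1\rho,\ \max_c\sigma_c\}$. Let $A$ use $s^\rho$ in every class, and let $B$ use a $\sigma_c$-block in class $c$. By (3), (7) and (14),
$$\bar{\mathcal L}^\ell(B)\le\bar{\mathcal L}^\ell(A),\qquad mAP(A)=a,\qquad mAP(B)<\Gamma(a).$$
This contradicts $g_\ell(a)\ge\Gamma(a)$. $\square$
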